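# On Cycles and Chaos in Scalar Word-of-Mouth Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Word-of-Mouth (WoM) social learning, Kalman filter agents relay noisy estimates to a last agent, whose belief becomes everybody's next prior. For a scalar Gaussian autoregression with coefficient $|a|<1$, the public variance is known to have a unique fixed point on every chain, and to converge on a chain of two. We determine how far these facts extend to hierarchies.

On a tree with $m$ levels and $L$ leaves, the fixed point stays unique. It attracts every orbit if $a^2(2^{m-1}-1)^2\le 2^m-1$ or $a^2(L-1)\le1$, and each threshold is sharp when the other size is unrestricted. Trees with three levels admit only periods one and two, whereas four levels, or four leaves, allow Li–Yorke chaos.

If agents may report to several superiors and noise variances are unrestricted, uniqueness fails too. For every $a\neq0$, three-level networks approximate every continuous variance recursion allowed by two trivial bounds.

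## I. Introduction

Many estimation systems return their conclusions to their own sources. A firm circulates its forecast to the staff who will write the next reports, and a fusion center resets its local filters. Such a system is usually judged by its steady-state error, which presumes that there is one steady state and that the system reaches it.

Da Col, Rojas and Krishnamurthy [1] examine this presumption for a chain of agents tracking a scalar autoregression. They prove that the WoM Riccati map has a unique fixed point, prove convergence for two agents, and observe it numerically for longer chains. They interpret the chain as workers reporting to a manager. We keep their state, noise model and protocol, and let an agent have more than one subordinate.

The closest other results concern a constant state. Vives [2] showed that precise public information slows further learning, and Krishnamurthy and Rojas [3] obtained the rate $k^{-1/(2^m-1)}$ on chains. Da Col and Rojas [4] extended this to trees, derived the series–parallel recursion used below, and left general graphs for future work. With a constant state the variance decreases, so its convergence is automatic. Irregular behavior of the Kalman recursion was found in [5], for parameters that describe no stochastic system. Here every agent is Bayesian and uses the correct model.

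Two known mechanisms drive our examples. First, better public information can leave an observer worse informed [6]. A confident manager receives reports that mostly repeat her own view. She then loses confidence, and the reports become informative again. Second, reports with a common source confound one another [7], [8]. We find exactly which dynamics these mechanisms allow, in the following three senses.

- For trees, we find the sharp convergence threshold in the number of levels, and the sharp threshold in the number of leaves. The latter covers chains of any length.
- For trees, we find all periods that can occur under a bound on either number. These examples have equal noise variances.
- For three-level acyclic networks with arbitrary noise variances, we characterize the closure of the set of variance maps. Any number of attracting fixed points can coexist.

Section II sets up the model, and Section III contains the main theorems. Section IV shows that deep binary trees oscillate at the numerical parameters of [1]. Section V lists what remains open.

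*Notation:* $F^{\circ n}$ is the $n$-fold composition of $F$, and $\mathbf 1$ is the all-ones vector. "Period" always means least period.

## II. Problem Formulation

### A. Model and Agent Description

The state has a Gaussian initial law and follows

$$x_k=ax_{k-1}+w_k,\qquad w_k\sim\mathcal N(0,q),\qquad |a|<1,\quad q>0. \tag{1}$$

A *network* is a finite directed acyclic graph of agents, without parallel links, whose only sink is the *root*. Agents without incoming links are *leaves*, and each observes $x_k$ plus noise. Every link carries the sender's current posterior mean plus noise. All noises are centered Gaussian, independent of each other, of the state and across time, with positive time-invariant variances.

The network has $m$ *levels* if its longest path contains $m$ agents. It is a *tree* if every agent except the root has exactly one outgoing link. Networks with at most two levels are trees, and the chains of [1] are the trees with one leaf.

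### B. Word-of-Mouth Setup

At time $k$, all agents take the root's one-step prediction $\mathcal N(\mu_k,p_k)$ as their prior and update in the order of the graph. Since $\mu_k$ is public, we subtract it from all signals. Write $\xi=x_k-\mu_k$ and $p=p_k$.

By induction along the graph, an agent's inputs form a vector $Y=h\xi+v$. Here $h\ne0$, and $v$ is Gaussian, independent of $\xi$, with covariance $\Sigma\succ0$. Her input precision, signal-to-noise ratio and posterior variance are

$$J=h^\top\Sigma^{-1}h,\qquad \rho=pJ,\qquad \phi=\frac{p}{1+\rho}.$$

These are positive rational functions of $p>0$. Her posterior mean is $\phi\,h^\top\Sigma^{-1}Y$. With $\phi$ taken at the root,

$$p_{k+1}=T(p_k),\qquad T(p)=q+a^2\phi(p). \tag{2}$$

In particular,

$$q\le T(p)\le q+a^2p. \tag{3}$$

Hence $[q,M]$ is invariant whenever $M\ge\bar p:=q/(1-a^2)$, and every orbit enters such an interval in one step.

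**Remark 1.** Multiplying $q$ and all noise variances by $c>0$ replaces $\rho(p)$ by $\rho(p/c)$ and $T(p)$ by $cT(p/c)$. This only rescales the orbits.

On a tree, $\rho$ obeys the recursion of [1], [4]. A leaf with noise variance $s$ has $\rho=p/s$. A link with variance $s$ turns the sender's ratio $\rho$ into a delivered ratio $\tilde\rho$, where

$$\frac1{\tilde\rho}=\frac1\rho+\frac sp\Big(1+\frac1\rho\Big)^2. \tag{4}$$

An agent's inputs come from disjoint subtrees, so her ratio is the sum of those delivered to her. A tilde will mark any quantity computed from $\tilde\rho$. In terms of $V=p-\phi$, equation (4) reads

$$\tilde V=g_s(V),\qquad g_s(V)=\frac{V^2}{V+s}=V-s+\frac{s^2}{V+s}. \tag{5}$$

A leaf has $V=g_s(p)$.

## III. Analysis of WoM Learning on Hierarchies

### A. Convergence on Trees

Define

$$\kappa_m=\frac{(2^{m-1}-1)^2}{2^m-1},\qquad\text{so that}\qquad \kappa_2=\tfrac13,\quad \kappa_3=\tfrac97,\quad \kappa_4=\tfrac{49}{15}.$$

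With $e=p\rho'/\rho$, differentiation gives

$$\phi'=\frac{1-(e-1)\rho}{(1+\rho)^2}. \tag{6}$$

The first lemma bounds this slope.

**Lemma 1.** *On a tree with at most $m$ levels and at most $L$ leaves, for all $p>0$,*

$$1\le e\le2^m-1,\qquad -\min\{\kappa_m,L-1\}<\phi'\le(1+\rho)^{-2}<1.$$

*Proof.* A leaf has $e=1$ and $\phi'=(1+\rho)^{-2}>0$, which settles $m=1$. Let $\lambda\in(0,1)$ be the share of the second term in the right side of (4). Logarithmic differentiation gives

$$\tilde e=(1-\lambda)e+\lambda\Big(1+\frac{2e}{1+\rho}\Big). \tag{7}$$

Thus $e\ge1$ implies $1\le\tilde e<2e+1$. When ratios are added, their values of $e$ are averaged with positive weights. By induction, $1\le e<N:=2^m-1$ for $m\ge2$.

The upper bound on $\phi'$ now follows from (6). With $t=1/(1+\rho)$, we also obtain

$$-\phi'<(N-1)t-Nt^2\le\frac{(N-1)^2}{4N}=\kappa_m. \tag{8}$$

It remains to show $\phi'>1-L$, again by induction. Since $0<g_s'<1$ and $V'=1-\phi'>0$, equation (5) gives $\tilde\phi'>\phi'$ on every link. An agent with $n$ inputs satisfies $1/\phi=\sum_j1/\tilde\phi_j-(n-1)/p$. Suppose input $j$ comes from a subtree with $L_j$ leaves. Because $\phi\le\tilde\phi_j\le p$,

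$$\phi'=\sum_j\Big(\frac{\phi}{\tilde\phi_j}\Big)^2\tilde\phi_j'-(n-1)\Big(\frac\phi p\Big)^2>\sum_j(1-L_j)-(n-1)=1-\sum_jL_j.\qquad\blacksquare$$

One family of trees approaches both lower bounds. For $m\ge2$, let $B(b,m,s)$ consist of $b$ disjoint chains of $m-1$ agents, each reporting to the root, with every noise variance equal to $s$.

**Lemma 2.** *(a) Fix $m\ge2$ and let $N=2^m-1$. As $b\to\infty$, the function $\phi$ of $B(b,m,b^{1/N})$ converges locally in $C^1$ to*

$$f_N(p)=\frac p{1+p^N}.$$

*(b) Fix $L$. As $m\to\infty$, the function $\phi$ of $B(L,m,1/m)$ converges locally uniformly to*

$$\psi_L(p)=\frac{p}{1+L\max\{p-1,0\}},$$

*and $\phi'(p)\to\psi_L'(p)$ for every $p>1$.*

*Proof.* By (5), the root has $\rho=bW/(p-W)$, where $W=g_s^{\circ m}(p)$.

(a) We have $W=s\,g_1^{\circ m}(p/s)$. Also, $g_1^{\circ m}(z)/z^{N+1}$ is rational with value $1$ at $z=0$. Since $b=s^N$, it follows that $\rho=p^NR(p/s)$ for a fixed rational function $R$ with $R(0)=1$. Now let $s\to\infty$.

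(b) Let $p>1$ and $s=1/m$. By (5), the first $m$ iterates of $g_s$ stay above $p-1$. Summing (5), and multiplying the derivatives $g_s'(V)=1-s^2/(V+s)^2$, we get

$$0\le W-(p-1)\le\frac1{m(p-1)},\qquad 1-\frac1{m(p-1)^2}\le W'\le1.$$

As $W$ increases with $p$, we also have $W\to0$ for $p\le1$. This proves the pointwise claims. The functions $\phi$ have a common Lipschitz constant by Lemma 1, so their convergence is locally uniform. $\blacksquare$

These lemmas yield the convergence thresholds.

**Theorem 1.** *On every tree, $T$ has a unique positive fixed point. If the tree has $m$ levels and $L$ leaves, and*

$$a^2\kappa_m\le1\qquad\text{or}\qquad a^2(L-1)\le1,$$

*then $p_k$ converges to it geometrically from every $p_1>0$.*

*Conversely, fix $q>0$ and $|a|<1$. If $a^2\kappa_m>1$, there is a tree with $m$ levels and equal noise variances on which $(p_k)$ converges for only countably many $p_1$. If $a^2(L-1)>1$, there is a tree with $L$ leaves and equal noise variances having the same property.*

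*Proof.* A fixed point exists in $[q,\bar p]$, and it is unique because $T'<1$. Under either condition, Lemma 1 gives $|T'|<1$ everywhere. So $T$ is a contraction on each compact invariant interval $[q,M]$.

For the converse, the calculation in (8) with $e=N$ gives $\min f_N'=-\kappa_m$. Also, $\psi_L'(p)\to1-L$ as $p\downarrow1$. In either case, Lemma 2 provides a tree of the required kind and a point $p_*$ with $a^2\phi'(p_*)<-1$. Taking the process variance to be $p_*-a^2\phi(p_*)>0$ makes $p_*$ the fixed point, and it is repelling. Remark 1 then rescales this variance to the prescribed $q$.

A convergent orbit must tend to $p_*$. Since $p_*$ is repelling, the orbit must hit it exactly. The nonconstant rational map $T$ has finite fibers, so only countably many orbits do so. $\blacksquare$

### B. Periods on Trees

We use three classical facts about a continuous self-map $F$ of a compact interval.

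- **Sharkovskii [9].** Any period other than $1$ and $2$ forces period $4$. Period $5$ forces every period other than $3$.
- **Coppel [10].** If period $2$ is absent, every orbit converges.
- **Li–Yorke [11].** Suppose some $z$ satisfies
$$F^{\circ3}(z)<z<F(z)<F^{\circ2}(z). \tag{9}$$
Then all periods occur, and uncountably many orbits approach no periodic orbit. We call such a map *chaotic*.

**Theorem 2.** *The following statements hold for trees.*

1. *With at most two levels, or at most two leaves, the only period is $1$.*
2. *With three levels, every orbit tends to the fixed point or to a cycle of period $2$. Period $2$ occurs on some such tree if and only if $a^2>7/9$.*
3. *With three leaves, period $3$ never occurs. For suitable $a$ and $q$, one such tree has all other periods.*
4. *For suitable $a$ and $q$, there is a chaotic tree with four levels. The same holds with four leaves.*

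*All the examples can be taken with equal noise variances.*

*Proof.* Part 1 follows from Theorem 1.

*Part 2.* By Lemma 1, all secant slopes of $T$ lie in $(-9/7,1)$. Suppose that $z_1<z_2<z_3<z_4$ form a cycle, and put $d_i=z_{i+1}-z_i$. Four of the six cyclic orders are excluded at once.

- The order $(1\,2\,3\,4)$ forces $d_1>d_2>d_3$, so the slope on $[z_3,z_4]$ is below $-3$. The order $(1\,4\,3\,2)$ is its mirror image.
- The order $(1\,2\,4\,3)$ forces both $d_2+d_3<d_1$ and $d_1+d_2<d_3$.
- The order $(1\,3\,4\,2)$ has slope above $1$ on $[z_2,z_3]$.

In the remaining orders, $(1\,3\,2\,4)$ and $(1\,4\,2\,3)$, the slopes on $[z_1,z_2]$ and $[z_3,z_4]$ have product $-1$. One of them therefore exceeds $7/9$, and the other is below $-1$. By the mean value theorem and $a^2<1$, the corresponding intervals contain points $\eta$ and $\zeta$ with $\phi'(\eta)>7/9$ and $\phi'(\zeta)<-1$.

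Now use (6) with $1\le e\le7$. At $\eta$ we get $(1+\rho)^2<9/7$, so $\rho(\eta)<1/7$. At $\zeta$ we get $\rho^2-4\rho+2<0$, so $\rho(\zeta)>2-\sqrt2$. Since $\rho$ is increasing, $\eta<\zeta$. Hence the order is $(1\,3\,2\,4)$, and

$$\rho(z_1)<\tfrac17,\qquad\rho(z_4)>2-\sqrt2.$$

By Remark 1, we may assume $\rho(z_2)=z_2^7$. The function $\rho(p)/p^7$ is nonincreasing, so

$$z_1^7\le\rho(z_1)<\tfrac17,\qquad z_4^7\ge\rho(z_4)>2-\sqrt2. \tag{10}$$

In particular, $\phi(z_2)=f_7(z_2)$ and $\phi(z_4)\ge f_7(z_4)$. From $0<z_4-z_1=a^2(\phi(z_2)-\phi(z_4))$, we obtain

$$z_1\ge z_4+f_7(z_4)-f_7(z_2). \tag{11}$$

The derivative of $p+f_7(p)$ is $(u^2-4u+2)/(1+u)^2$, where $u=p^7$. On $u\ge2-\sqrt2$, this function is thus smallest at $u=2+\sqrt2$. Therefore

$$z_4+f_7(z_4)\ge(2+\sqrt2)^{1/7}\Big(1+\frac1{3+\sqrt2}\Big)>1.19\cdot1.22>1.45.$$

Since $(7/9)^7>1/6$, we also have $\max f_7=\frac67\,6^{-1/7}<\frac23$. Now (11) gives $z_1>7/9$, so $z_1^7>1/6$. This contradicts (10).

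Period $4$ is thus absent, and Sharkovskii's theorem leaves only periods $1$ and $2$. Coppel's theorem applied to $T^{\circ2}$ gives the claim about orbits. Applied to $T$ and combined with Theorem 1, it gives the threshold $7/9$.

*Part 3.* All secant slopes lie in $(-2,1)$. A cycle of order $(1\,2\,3)$ would force $d_1>d_2$, and hence a slope $-(d_1+d_2)/d_2<-2$. The other order is its mirror image. So period $3$ is absent.

By Lemma 2, letting $a\uparrow1$, the map $q+\psi_L$ is a locally uniform limit of maps $T$ of equal-noise trees with $L$ leaves. In the coordinate $p=1+qz$, this map equals $1+z$ for $z\le0$, and $1-(L-1)z/(1+Lqz)$ for $z\ge0$. As $q\downarrow0$, it tends locally uniformly to the skew tent map

$$G_L(z)=\min\{1+z,\ 1-(L-1)z\}.$$

Finitely many strict inequalities between iterates of $G_L$ therefore hold for some such tree, with $|a|<1$.

The map $G_3$ has the cycle

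$$-\tfrac{11}{15}\to\tfrac4{15}\to\tfrac7{15}\to\tfrac1{15}\to\tfrac{13}{15}\to-\tfrac{11}{15}.$$

Near $-11/15$, the function $G_3^{\circ5}(z)-z=11+15z$ changes sign, while $G_3(z)-z=1$. Every sufficiently close continuous map thus has period $5$, and hence every period other than $3$.

*Part 4.* The orbit $-1\to0\to1\to-2$ of $G_4$ satisfies (9), which settles four leaves.

For four levels, Lemma 2(a) with $a\uparrow1$ shows that it suffices to verify (9) for $F=0.32+f_{15}$. Take $z=0.54$, so that $0.85<F(z)<0.86$. The map $F$ decreases where $p^{15}>1/14$, and this includes $p\ge0.85$. From $0.86^{15}<0.105$ and $1.098^{15}>4$, we get

$$F^{\circ2}(z)>0.32+\frac{0.86}{1.105}>1.098,\qquad F^{\circ3}(z)<0.32+\frac{1.098}5<0.54.\qquad\blacksquare$$

### C. Networks with Shared Sources

The fixed point on a tree is unique because $J$ is nondecreasing, as in [1, Lemma 2]. Once a leaf may report to several agents, the shape of $J$ is unrestricted.

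**Theorem 3.** *Fix $0<|a|<1$, $q>0$ and an integer $r\ge0$, and let $K=[q,\bar p]$. Let $F\in C^r(K)$ satisfy $q<F(p)<q+a^2p$. Then $F$ is a $C^r(K)$ limit of maps $T$ of three-level networks with suitably chosen noise variances.*

*Consequently, the uniform closure of these maps on $K$ is exactly the set of continuous functions satisfying (3).*

*Proof.* Put $J_*=a^2/(F-q)-1/p>0$. Since $T=q+a^2/(1/p+J)$, it suffices to approximate $J_*$ by the root's precision $J$.

*Step 1: the target.* Let $\omega_\beta(p)=1/(1+\beta p^{-2})$. The map $\beta\mapsto\omega_\beta$ is smooth from $[0,\infty)$ into $C^r(K)$. The closed span of $\{\omega_\beta:\beta>0\}$ therefore contains all its derivatives at $\beta=0$, and so contains $p^{-2l}$ for every $l\ge0$. By the Weierstrass theorem in the variable $p^{-2}$, this closed span is $C^r(K)$.

After approximating $\sqrt{J_*}-1$, it remains to approximate a function $U^2$, where

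$$U=1+\sum_{j=1}^dc_j\omega_{\beta_j},\qquad c_j\in\mathbb R,\quad\beta_j>0.$$

*Step 2: the network.* Choose $M>\max_j|c_j|$, and define a positive vector $t$ by

$$t_0=M,\qquad t_j=M-c_j\ \ (1\le j\le d),\qquad t_{d+1}=1.$$

Fix $\varepsilon>0$ and $b\in\mathbb N$. Create *shared leaves* $0,\dots,d+1$. Their observation variances are $\sigma_j=1/\varepsilon$ for $j\le d$ and $\sigma_{d+1}=1/\varepsilon^2$. Create also *teams* $0,\dots,d+1$ of $b$ agents each, wired as follows.

- Members of team $0$ hear shared leaf $0$. For $1\le i\le d$, members of team $i$ hear shared leaves $0$ and $i$. Members of team $d+1$ hear shared leaves $1,\dots,d+1$.
- A link from shared leaf $j$ to a member of team $i$ has variance $\beta_{ij}/\sigma_j$. Here $\beta_{d+1,j}=\beta_j$ for $1\le j\le d$, and $\beta_{ij}=\varepsilon$ otherwise.
- Each member of team $i$ also hears a private leaf, with observation variance $1/(\varepsilon t_i)$, through a link of variance $1/b$.
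- Every team member reports to the root through a link of variance $1$.

*Step 3: the root's precision.* Let $y_j$ be the observation of shared leaf $j$. She sends $py_j/(p+\sigma_j)$. After normalization, a member of team $i$ who hears her sees $y_j$ plus independent noise. As a measurement of $\xi$, this has precision $\Omega_{ij}/\sigma_j$, where

$$\Omega_{ij}=\frac1{1+\beta_{ij}(1/\sigma_j+1/p)^2}.$$

Set $\Omega_{ij}=0$ for absent links. Then $\Omega$ is lower triangular with positive diagonal. The private leaf supplies precision

$$\tau_i=\Big[\frac1{\varepsilon t_i}+\frac1b\Big(1+\frac1{\varepsilon t_ip}\Big)^2\Big]^{-1}.$$

A member's inputs are independent given $\xi$, so she weights them by their precisions. Her report as received by the root, divided by her posterior variance, is therefore

$$\tau_i\xi+\sum_j\frac{\Omega_{ij}}{\sigma_j}y_j+\text{individual noise}.$$

The individual noises are Gaussian, and independent of each other and of $(\xi,y)$. In team $i$ they have a common variance $\nu_i$, which is smooth in $(p,1/b)\in K\times[0,1]$.

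The team averages are thus sufficient for $\xi$. With $D=\operatorname{diag}(\sigma_j)$, they have

$$h=\tau+\Omega D^{-1}\mathbf 1,\qquad\Sigma=\Omega D^{-1}\Omega^\top+\tfrac1b\operatorname{diag}(\nu_i).$$

The matrix $\Sigma$ remains invertible at $1/b=0$, where $\tau=\varepsilon t$. Put $u=\Omega^{-1}t$. As $b\to\infty$, the precision $J=h^\top\Sigma^{-1}h$ converges in $C^r(K)$ to

$$\sum_j\sigma_j\Big(\varepsilon u_j+\frac1{\sigma_j}\Big)^2=\varepsilon\sum_{j=0}^d(u_j+1)^2+(u_{d+1}+\varepsilon)^2. \tag{12}$$

*Step 4: the limit $\varepsilon\downarrow0$.* The matrix $\Omega$ is smooth in $(p,\varepsilon)$ up to $\varepsilon=0$, where its diagonal entries equal $1$. At $\varepsilon=0$, the system $\Omega u=t$ reads

$$u_0=M,\qquad u_0+u_j=M-c_j\ \ (1\le j\le d),\qquad u_{d+1}+\sum_{j=1}^d\omega_{\beta_j}u_j=1.$$

Hence $u_j=-c_j$ and $u_{d+1}=U$, so (12) tends to $U^2$ in $C^r(K)$. Choosing first $\varepsilon$ small and then $b$ large proves the first claim.

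For the second claim, (3) holds for every network. Conversely, every continuous function satisfying (3) is a uniform limit of functions satisfying it strictly. $\blacksquare$

**Corollary 1.** *For every $0<|a|<1$, $q>0$ and $n\in\mathbb N$, some three-level network is chaotic and has at least $n$ attracting fixed points.*

*Proof.* Theorem 3 applies to every smooth map from $K$ into $(q,q+a^2q)\subset K$. Choose one with $n$ fixed points of slope zero and with a point satisfying (9). Both properties survive small $C^1$ perturbations. $\blacksquare$

Three levels are necessary, since two-level networks are trees and always converge.

## IV. Numerical Example

### A. Setting

The examples above use tuned parameters. We now take those of [1, Section IV]: $a=0.95$, $q=1$, all noise variances equal to $1$, and $p_1=3a^2+1=3.7075$. We replace the chain by the complete binary tree with $m$ levels.

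### B. Results

**Proposition 1.** *For all sufficiently large $m$, the fixed point is repelling. Moreover, from $k=3$ onward, $p_k$ visits the intervals*

$$[2.30,2.45],\quad[3.07,3.22],\quad[3.77,3.91],\quad[4.40,4.53]$$

*cyclically.*

*Proof.* By (4), the ratios at successive levels satisfy $\rho_1=p$ and $\rho_{i+1}=H_p(\rho_i)$, where

$$H_p(\rho)=\frac{2\rho}{1+(1+\rho)^2/(p\rho)}$$

is increasing in $\rho$. For $p<4$, we have $H_p(\rho)\le2p\rho/(p+4)$, so $\rho_i\downarrow0$. For $p\ge4$, the ratios decrease to the larger root of $(1+\rho)^2=p\rho$, which lies in $[1,p)$. The map $T_m$ therefore increases with $m$ to

$$T_\infty(p)=\begin{cases}1+a^2p,&p<4,\\[2pt] 1+\tfrac{a^2}2\big(p-\sqrt{p^2-4p}\big),&p\ge4.\end{cases}$$

By Dini's theorem, the convergence is uniform on compact sets avoiding $4$.

Both branches are monotone, and evaluation at the endpoints shows that $T_\infty$ sends each listed interval into the interior of the next. The last is sent into $[2.34,2.39]$. Also, the orbit of $p_1$ under $T_\infty$ begins $3.7075,\ 4.346\ldots,\ 2.407\ldots$. This proves the cyclic behavior for large $m$.

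Next, $T_m(4)<4$ and $T_\infty(p)>p$ for $p<4$. So the fixed point $p_*$ of $T_m$ tends to $4$ from below. At $p=p_*$, the root has

$$\rho_m=\frac{a^2p_*}{p_*-1}-1\to0.2033\ldots.$$

The ratios thus decrease from above $1$ to below $1/2$. Since $H_4(1)=1$, we have $H_{p_*}^{\circ n}(1)\to1$ for every fixed $n$. The number of levels with $\rho_i\le1$ therefore tends to infinity.

Because $p_*<4$, we have $\lambda>1/2$ in (7). Each link leaving a level with $\rho_i\le1$ then raises $e$ by at least $1/2$. Hence $e\to\infty$ at the root, and (6) gives $T_m'(p_*)\to-\infty$. $\blacksquare$

### C. Discussion

The oscillating quantity is the root's true mean squared prediction error, although the model is time-invariant. The cause is the broadcast.

To see this, consider the private-prior setup of [1], where each agent keeps her own prior and removes its contribution from her report. On any network, her input precision is a positive continuous function of the prior variances upstream. A stable scalar Riccati recursion converges whenever its measurement variance has a positive finite limit [1, Lemma 1]. By induction along the graph, all private-prior variances converge, including on every network constructed here.

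## V. Conclusions

The uniqueness theorem of [1] extends to all trees, and fails on three-level networks with shared sources. Its convergence theorem extends, for all $|a|<1$, to trees with at most two levels or at most two leaves. Neither bound can be raised to three.

Two questions remain open. We have not found the sharp threshold when levels and leaves are bounded simultaneously. Our chaos statements are also topological, and we have not shown that aperiodic behavior occurs for a set of initial variances of positive measure.
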